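# The Essential Dynamics Transform: When Is It Unbiased?

Claude

*Autonomous unpublished manuscript*

## Abstract

The essential dynamics transform replaces a stochastic Markov decision process (MDP) by a deterministic one that carries a mean and a covariance. It corrects for the curvature of the reward but not for that of the dynamics. This paper asks when the omission is harmless. Under additive Gaussian noise of size ε, the value error falls from order ε² to order ε⁴ precisely when the predicted mean is exact at every horizon and noise level. We show that a fully actuated MDP which does not split into a cascade has this property if and only if it is affine, or is holomorphic with circular noise, up to conjugating and permuting blocks of complex coordinates. The complex structure is a conclusion, not an assumption, so in odd dimension only affine systems qualify. We also give a structure theorem for cascades, and extend the classification to underactuated systems under a Lie algebraic condition.

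## 1 Introduction

A common way to plan under noise is to learn the expected next state and feed each prediction back into the model. Martin's *essential dynamics* algorithm [7] refines this idea. It propagates a linearized covariance alongside the predicted state, and uses it to correct the predicted reward.

The analysis in [7] bounds the error by the curvature of the dynamics, which suggests that the method is accurate to the extent that the system is affine. An upper bound cannot settle this, since curvature in different directions might cancel. We therefore ask: *for which MDPs does the covariance correction remove the leading effect of the noise?*

Some very nonlinear systems qualify, among them $z\mapsto z^2+a$ in the complex plane. Our main result is a converse. Under the hypotheses below, complex analyticity is the only way for curvature to keep cancelling as the state is fed back.

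Section 2 explains the mechanism informally. Section 3 states and proves four theorems. Section 4 tests their hypotheses on examples, and section 5 compares them with earlier work.

## 2 Overview of the Classification

Suppose a map $\mu$ is applied to a state with mean $s$ and covariance $\varepsilon^2S$. The new mean is approximately

$$\mu(s)+\tfrac12\varepsilon^2D^2\mu(s)[S],\qquad\text{where } D^2\mu[S]=\sum_{i,j}S^{ij}\partial_i\partial_j\mu .$$

The transform keeps only the first term. For isotropic noise the second vanishes when $\mu$ is harmonic, and there are many harmonic maps.

One step later, however, the covariance contains $D\mu\,S\,D\mu^T$, and the curvature must cancel against this as well. Continuing, we obtain a linear space $L$ of covariances which the Jacobians preserve and the second derivatives annihilate. If $L$ contains every symmetric matrix, the dynamics are affine. A nonlinear system must preserve a smaller space.

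Holomorphic maps do so. Call a centered complex random vector $\zeta$ *circular* if $\mathbb E[\zeta\zeta^T]=0$. Complex linear maps preserve circularity, and holomorphic quadratic terms average to zero against it. To prove the converse we recover the complex coordinates from the symmetry group of $L$.

## 3 Derivation of the Classification

The state space is $\mathbb R^n$. Each policy $\pi$ in a given class has a *mean map* $\mu_\pi$. The mean maps and the reward $r(s)$ are smooth, and all their derivatives have polynomial growth. The noise is additive and Gaussian with a fixed nonsingular covariance, which a linear change of coordinates turns into $\varepsilon^2I$.

As in [7], the actions of the transformed MDP are policies. A *plan* is a finite sequence $\pi_1,\dots,\pi_T$. With independent standard normal vectors $\xi_t$, the true state is

$$s_0=\tilde s_0+\varepsilon\xi_0,\qquad s_t=\mu_{\pi_t}(s_{t-1})+\varepsilon\xi_t .$$

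The transform starts from $(\tilde s_0,\varepsilon^2I)$ and computes

$$\tilde s_t=\mu_{\pi_t}(\tilde s_{t-1}),\qquad \tilde\Sigma_t=\varepsilon^2I+D\mu_{\pi_t}(\tilde s_{t-1})\,\tilde\Sigma_{t-1}\,D\mu_{\pi_t}(\tilde s_{t-1})^T .$$

For a discount factor $\gamma>0$, the true and estimated values are

$$V=\sum_{t=0}^T\gamma^t\,\mathbb E[r(s_t)],\qquad V'=\sum_{t=0}^T\gamma^t\Big(r(\tilde s_t)+\tfrac12D^2r(\tilde s_t)[\tilde\Sigma_t]\Big).$$

Ignoring the noise altogether already gives error $O(\varepsilon^2)$. The first theorem says when the transform does better.

**Theorem 1** *The following are equivalent, each being required for every start $\tilde s_0$ and every plan.*

*(a) $V-V'=o(\varepsilon^2)$ for every polynomial reward of degree at most two.*

*(b) The composition $\mu_{\pi_T}\circ\dots\circ\mu_{\pi_1}$ is harmonic.*

*(c) $\mathbb E[s_T]=\tilde s_T$ for every $\varepsilon$.*

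*(d) $V-V'=O(\varepsilon^4)$ for every reward.*

*When they hold, every mean map is a polynomial. For a strictly concave quadratic reward, the error is then zero if all mean maps are affine, and otherwise has exact order $\varepsilon^4$ for some start and plan.*

We call such an MDP *unbiased*. To classify these MDPs we need three definitions.

A set of matrices is *irreducible* if it has no common invariant subspace other than zero and the whole space.

The MDP is *fully actuated* if $\mu_\pi+b$ is a mean map for every $\pi$ and every $b\in\mathbb R^n$, and each mean map has an invertible Jacobian at some point. The basic example is $\mu(s,a)=f(s)+a$ with constant policies and $\det Df\not\equiv0$.

A family of maps is *block holomorphic* if there is a real linear isomorphism $s\mapsto(z_1,\dots,z_m)$ onto $(\mathbb C^k)^m$ with the following property. For each map there is a permutation $\tau$ such that the new value of $z_{\tau(i)}$ is a complex polynomial in $z_i$ alone or in $\bar z_i$ alone.

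**Theorem 2** *Suppose the MDP is fully actuated and the Jacobians $D\mu_\pi(s)$ form an irreducible set. It is unbiased if and only if either all mean maps are affine, or they are block holomorphic in coordinates for which each $z_i(\xi_t)$ is circular.*

*In particular, for odd $n$ it is unbiased if and only if it is affine. If each mean map satisfies $\|D\mu_\pi-I\|<1$ at some point, then in the non-affine case there is a single block and every mean map is holomorphic.*

**Theorem 3** *Every fully actuated unbiased MDP has linear coordinates $s=(y_1,\dots,y_q)$, with each $y_j$ a vector, in which the next mean of $y_j$ depends only on $y_1,\dots,y_j$. For each $j$, the maps of $y_j$ obtained by fixing the policy and $y_1,\dots,y_{j-1}$ are either all affine or form a block holomorphic family.*

For underactuated systems, let the policies depend on a parameter $\theta\in\mathbb R^p$, with $\mu_\theta(s)$ jointly real analytic. Suppose $f=\mu_0$ fixes the origin. Put $A=Df(0)$ and $B=\partial_\theta\mu_\theta(0)|_{\theta=0}$. We call the MDP *controllable* if $A$ is invertible and $[B,AB,\dots,A^{n-1}B]$ has rank $n$.

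Following the approach of [4], consider the vector fields

$$X_j=(D\mu_\theta)^{-1}\,\partial\mu_\theta/\partial\theta^j .$$

Let $\mathfrak a$ be the smallest Lie algebra of germs at $s=0$ that contains their Taylor coefficients at $\theta=0$ and is invariant under $f$ and its local inverse. Call the MDP *fully nonlinear* if $\mathfrak a$ is infinite dimensional and

$$\mathfrak a_0=\{DX(0):X\in\mathfrak a,\ X(0)=0\}$$

is irreducible. Informally, the controls do not act through a finite dimensional group, and the system is not a cascade even in curved coordinates.

**Theorem 4** *Suppose the MDP is controllable.*

*(i) If it is fully nonlinear, it is unbiased if and only if there is a linear coordinate $z\in\mathbb C^{n/2}$ in which the noise is circular and the mean maps are all holomorphic or all antiholomorphic.*

*(ii) If $\mu_\theta(s)=\mu(s,Ks+b)$, where $\theta=(K,b)$ ranges over all gains and offsets, it is unbiased if and only if all mean maps are affine.*

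**Proof:** We begin with four lemmas. A matrix $g$ acts on symmetric tensors by $S\mapsto gSg^T$, and an element $X$ of a matrix Lie algebra acts by $X\cdot S=XS+SX^T$. For a space $L$ of symmetric tensors, let $G(L)$ be the group of invertible matrices preserving $L$, and let $\mathfrak g(L)$ be its Lie algebra. In the first three lemmas $E$ is a finite dimensional complex vector space.

Lemmas 1 and 2, and the semisimplicity argument in Lemma 3, come from the classical theory of transitive Lie algebras [3, 5]. We include proofs for completeness.

**Lemma 1** *Let $\mathfrak g$ be a complex space of endomorphisms of $E$ with no element of rank one. Then the holomorphic germs $X$ satisfying $DX(x)\in\mathfrak g$ for all $x$ are polynomials of bounded degree.*

*Proof.* The condition is a constant coefficient system $P(\partial)X=0$, where $P(u)v=vu^T \bmod \mathfrak g$. The matrix $P(u)$ is injective for $u\ne0$, so its minors of size $\dim E$ have no common zero except $0$. By Cramer's rule each minor, read as a differential operator, annihilates $X$. By the Nullstellensatz, the ideal of the minors contains all monomials of some fixed degree. ■

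**Lemma 2** *Let $\mathfrak g$ be an irreducible complex Lie algebra on $E$ that contains a rank one element $X=vu^T$. Then $\mathfrak g$ is irreducible on $\mathrm{Sym}^2E$.*

*Proof.* We first show that an algebraic cone other than $\{0\}$ which is invariant under $\exp\mathfrak g$ equals $E$. Each irreducible component $C$ is invariant, so it spans $E$. Hence $u^Tx\neq0$ on a dense subset of $C$. For such $x$, the curve $\exp(tX)x$ contains infinitely many points of the line $x+\mathbb Cv$. It follows that $C+\mathbb Cv=C$. The vectors $v'$ with $C+\mathbb Cv'=C$ form an invariant subspace, so $C=E$. The same argument applies in $E^*$.

Now let $L\subset\mathrm{Sym}^2E$ be nonzero and invariant. Its elements are quadratic forms on $E^*$. Their common zeros form a proper invariant cone, which must be $\{0\}$. Thus $u^TSu\ne0$ for some $S\in L$. The identity

$$X\cdot(X\cdot S)=(u^Tv)\,X\cdot S+2(u^TSu)\,vv^T$$

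gives $vv^T\in L$. So the invariant cone $\{x:xx^T\in L\}$ is all of $E$, and $L=\mathrm{Sym}^2E$. ■

**Lemma 3** *Let $L$ be a nonzero proper subspace of $\mathrm{Sym}^2E$ with $\mathfrak g(L)$ irreducible on $E$. A polynomial map $h:E\to E$ with $\det Dh\not\equiv0$ and $Dh\,L\,Dh^T\subset L$ everywhere is affine.*

*Proof.* By Lemma 2, $\mathfrak g(L)$ has no element of rank one. Near a point where $Dh$ is invertible, the field $(Dh)^{-1}v$ has the flow $x\mapsto h^{-1}(h(x)+tv)$, whose Jacobians lie in $G(L)$. The Jacobian of the field therefore lies in $\mathfrak g(L)$, and by Lemma 1 the field is polynomial. So $Dh$ has a polynomial inverse, and $\det Dh$ is constant.

Suppose $Q=Dh(x_0)^{-1}D^2h(x_0)\ne0$. Differentiating $Dh(x_0)^{-1}Dh(x_0+tv)$ shows that $Q(v,\cdot)$ lies in $\mathfrak g(L)$ and has trace zero.

Let $\mathfrak n$ consist of the polynomial vector fields that have constant divergence and whose Jacobians lie in $\mathfrak g(L)$. This is a Lie algebra, and every bracket in it has divergence zero. It is finite dimensional by Lemma 1. It contains the constant fields, the linear fields from $\mathfrak g(L)$, and $Q(x,x)$.

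Consider a nonzero ideal of $\mathfrak n$. Bracketing with constants differentiates, so the ideal contains a nonzero constant field. By irreducibility it contains all of them. Bracketing with $Q(x,x)$ then gives a nonzero linear field, which fails to commute with some constant. Thus $\mathfrak n$ has no nonzero abelian ideal.

It follows that $\mathfrak n$ is semisimple, so $\mathfrak n=[\mathfrak n,\mathfrak n]$ and all its members have divergence zero. But the field $X(x)=x$ belongs to $\mathfrak n$, a contradiction. ■

**Lemma 4** *Let $\mathcal F$ be a family of polynomial maps of a real vector space $W$ to itself, each with $\det Dh\not\equiv0$, whose Jacobians form an irreducible set. Suppose a subspace $L\subset\mathrm{Sym}^2W$ contains a nonzero positive semidefinite tensor, and*

$$Dh(x)\,L\,Dh(x)^T\subset L,\qquad D^2h(x)[L]=0\qquad(h\in\mathcal F,\ x\in W).\tag{1}$$

*Then either every $h$ is affine, or $\mathcal F$ is block holomorphic in coordinates satisfying $z_iSz_i^T=0$ for all $S\in L$.*

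*Proof.* Choose a positive semidefinite $S\in L$ of largest rank. Adding $Dh\,S\,Dh^T$ cannot enlarge its range, so the range is invariant. Hence $L$ contains a positive definite tensor.

Put $G=G(L)$ and $\mathfrak g=\mathfrak g(L)\otimes\mathbb C$. The invertible Jacobians lie in $G$ and are dense among all the Jacobians, so $G$ is irreducible on $W$. The sum of the irreducible $\mathfrak g$-submodules of $W_{\mathbb C}$ is invariant under $G$ and under conjugation, so it is everything. We may therefore write $W_{\mathbb C}=\bigoplus_iE_i$ with each $E_i$ irreducible. Let $p_i$ be the projections.

Let $Q$ be any symmetric bilinear map with all $Q(v,\cdot)\in\mathfrak g$. For submodules $E,E'$, symmetry gives

$$Q(E,E')\subset E\cap E'.\tag{2}$$

Call an irreducible submodule $E$ *curved* if $Q(E,E)\ne0$ for some such $Q$. A curved submodule is one of the $E_i$, since otherwise (2) would give $Q(E,W_{\mathbb C})=0$.

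Suppose some $h_*\in\mathcal F$ is not affine. Choose a real point $x_0$ at which $Q=Dh_*(x_0)^{-1}D^2h_*(x_0)$ is defined and nonzero. As in Lemma 3, $Q(v,\cdot)\in\mathfrak g$. By (2) we may assume $Q(E_1,E_1)\ne0$. The images of $E_1$ under $G$ and conjugation are curved, and they span $W_{\mathbb C}$. Hence $G$ and conjugation together permute the $E_i$ transitively.

Take any $h\in\mathcal F$. On a real ball where $Dh$ is invertible, continuity gives a single permutation $\tau$ with $Dh(x)E_i\subset E_{\tau(i)}$. These inclusions are polynomial identities, so they hold throughout $W_{\mathbb C}$. Thus

$$p_{\tau(i)}h(x)\ \text{ depends only on }\ p_ix.\tag{3}$$

In particular, $Dh_*(x_0)^{-1}h_*$ is a direct sum of polynomial maps $h_i:E_i\to E_i$, and $h_1$ is not affine. Put $L_i=p_iL_{\mathbb C}\,p_i^T$. The identities (1) also extend to complex points, and projecting them gives

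$$Dh_1\,L_1\,Dh_1^T\subset L_1,\qquad D^2h_1[L_1]=0 .$$

The second shows that $L_1\ne\mathrm{Sym}^2E_1$. The algebra $\mathfrak g(L_1)$ contains the restriction of $\mathfrak g$, so it is irreducible. Lemma 3 now forces $L_1=0$, and by transitivity every $L_i=0$.

If some $E_i$ were its own conjugate, $p_i$ would be real, and a positive definite tensor would have nonzero image in $L_i$. So the $E_i$ form distinct conjugate pairs. Choose one from each pair and put $z_i=p_is$. For real $s$ the other projection in the pair is $\bar z_i$. Then (3) says that $\mathcal F$ is block holomorphic. ■

**Proof of Theorem 1:** Let $F_{k,t}=\mu_{\pi_t}\circ\dots\circ\mu_{\pi_{k+1}}$, with $F_{t,t}$ the identity. Expand $r(s_t)$ in the variables $\varepsilon\xi_0,\dots,\varepsilon\xi_t$. Odd terms have mean zero, and polynomial growth controls the remainder. Hence

$$\mathbb E[r(s_t)]=r(\tilde s_t)+\frac{\varepsilon^2}{2}\sum_{k=0}^t\Delta(r\circ F_{k,t})(\tilde s_k)+O(\varepsilon^4).$$

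Since $\tilde\Sigma_t=\varepsilon^2\sum_kDF_{k,t}(\tilde s_k)DF_{k,t}(\tilde s_k)^T$, the chain rule gives

$$V-V'=\frac{\varepsilon^2}{2}\sum_{t=0}^T\gamma^t\,\nabla r(\tilde s_t)\cdot m_t+O(\varepsilon^4),\qquad m_t=\sum_{k=0}^t\Delta F_{k,t}(\tilde s_k).\tag{4}$$

Assume (a) for linear rewards only. Subtracting consecutive horizons in (4) gives $m_t=0$ for every start and plan. Subtracting the same identity for the start $\tilde s_1$ and the plan $\pi_2,\dots,\pi_t$ leaves $\Delta F_{0,t}(\tilde s_0)=0$. This is (b). By (4), (b) implies (d), and (d) clearly implies (a).

Under (b), the mean value property makes $F_{k,T}(s_k)$ a martingale in $k$ with mean $\tilde s_T$. This is (c). Conversely, (c) gives $V=V'$ for linear rewards, and so gives (b).

A harmonic function of polynomial growth is a polynomial. For affine mean maps, the mean and covariance recursions are exact, so $V=V'$ for quadratic rewards. For any unbiased MDP, a quadratic reward with Hessian $R$, and a plan of length one, the next term of the expansion is

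$$V-V'=\frac{\gamma\varepsilon^4}{8}\Delta^2(r\circ\mu_\pi)+O(\varepsilon^6)=\frac{\gamma\varepsilon^4}{4}\sum_{i,j}(\partial_i\partial_j\mu_\pi)^TR\,(\partial_i\partial_j\mu_\pi)+O(\varepsilon^6).$$

If $R$ is negative definite, the sum is nonzero wherever $D^2\mu_\pi\ne0$. ■

The remaining proofs share one construction. In an unbiased MDP, let $U$ be the span of the components of all compositions of mean maps, and set

$$L_x=\{S\in\mathrm{Sym}^2\mathbb R^n:\ D^2u(x)[S]=0\text{ for all }u\in U\}.$$

Then

$$I\in L_x,\qquad D^2\mu_\pi(x)[L_x]=0,\qquad D\mu_\pi(x)\,L_x\,D\mu_\pi(x)^T\subset L_{\mu_\pi(x)}.\tag{5}$$

The first statement is (b), and the second holds by definition. The third follows from the second and the chain rule, because $u\circ\mu_\pi\in U$ whenever $u\in U$.

**Proof of Theorem 2:** Suppose the MDP is unbiased, and put $L=\bigcap_xL_x$. Adding $b$ to a mean map moves its value anywhere without changing its Jacobian. So (5) gives (1), with $I\in L$. Lemma 4 gives the two alternatives, and $z_iIz_i^T=0$ says that $z_i(\xi_t)$ is circular.

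Conversely, affine maps satisfy (b). In the block holomorphic case, consider the functions $\sum_i\mathrm{Re}\,q_i(z_i)$, where the $q_i$ are complex polynomials. They include the coordinates of $s$, and they are closed under composition with mean maps. They are harmonic because $z_iIz_i^T=0$. So (b) holds.

For the last assertion, a matrix with $\|g-I\|<1$ has all its eigenvalues in the open right half plane. If $g$ permuted some of the $E_i$ in a nontrivial cycle, its trace on their sum would be zero, which is impossible. Every permutation in (3) is therefore trivial, and irreducibility gives $\mathbb C^n=E_1\oplus\bar E_1$. ■

**Proof of Theorem 3:** The preceding construction of $L$ did not use irreducibility. Choose a maximal chain of subspaces invariant under all the Jacobians. In coordinates adapted to the chain, the mean maps have the stated triangular form, and each set of diagonal blocks is irreducible.

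Fix $j$ and discard $y_{j+1},\dots,y_q$. The projection of $L$, which we again call $L$, satisfies (1) for the remaining system and contains a positive definite $S$. Let $W$ be the space of the variable $y_j$, and write $c=(y_1,\dots,y_{j-1})$. The maps of $W$ obtained by fixing $\pi$ and $c$ satisfy (1) with the space $L\cap\mathrm{Sym}^2W$.

Suppose one of these maps is not affine. Being polynomial, it has an unbounded Jacobian. Choose a sequence of values of $y_j$, with $\pi$ and $c$ fixed, along which $\|D\mu_\pi\|\to\infty$. The rows of $D\mu_\pi$ belonging to $c$ do not change. A limit point $M$ of $D\mu_\pi/\|D\mu_\pi\|$ is therefore nonzero and has range in $W$. Then $MSM^T$ is a nonzero positive semidefinite element of $L\cap\mathrm{Sym}^2W$.

For each $\pi$, a dense set of values of $c$ gives maps of $W$ whose Jacobian determinant is not identically zero. The Jacobians of these maps are still irreducible, so Lemma 4 applies to them. There are finitely many patterns of permutation and conjugation, so the conclusion extends to all $c$ by continuity. ■

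**Proof of Theorem 4:** Sufficiency is as in Theorem 2. Suppose the MDP is unbiased. The new difficulty is that $L_x$ may vary with $x$.

*Transport.* By controllability and the implicit function theorem, for $x$ near $0$ there is a composition $g_x$ of $n$ mean maps with $g_x(0)=x$. Its parameters are small and depend smoothly on $x$. Another such composition takes $x$ to $0$. Their Jacobians are invertible, so (5) gives $\dim L_x=\dim L_0$ and

$$L_x=Dg_x(0)\,L_0\,Dg_x(0)^T.\tag{6}$$

Thus the $L_x$ form a smooth bundle near $0$, and the inclusion in (5) is an equality for small $(x,\theta)$.

Let $\mathcal D$ be the set of operators $Pu=D^2u[S(x)]$, where $S$ is a smooth section of this bundle. By (5) and the chain rule, the local diffeomorphisms $\mu_\theta$ carry $\mathcal D$ onto itself. Differentiating $\mu_\theta^{-1}\circ\mu_{\theta'}$ at $\theta'=\theta$ gives $[X_j,\mathcal D]\subset\mathcal D$. This property passes to Taylor coefficients in $\theta$, to brackets, and to images under $f^{\pm1}$. So it holds for every $X\in\mathfrak a$. Explicitly,

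$$[X,P]u=D^2u[\partial_XS-DX\cdot S]-Du\,\big(D^2X[S]\big).$$

It follows that $\mathfrak a_0$ preserves $L_0$, and that $D^2X(0)[L_0]=0$ for all $X\in\mathfrak a$.

*Part (ii).* Varying $K$ gives elements of $\mathfrak a_0$ of the form $A^{-1}\partial_a\mu(0,0)\dot K$, with $\dot K$ arbitrary. By controllability their conjugates by powers of $A$ span all matrices. So $L_0$ contains every symmetric matrix. By (5) and (6), each $\mu_\theta$ is affine near $0$, and by analyticity it is affine everywhere.

*Part (i): the structure at the origin.* The germs in $\mathfrak a$ are analytic and $\mathfrak a$ is infinite dimensional, so their leading homogeneous terms have unbounded degrees. Their values at $0$ span $\mathbb R^n$, by controllability. Bracketing with a field whose value at $0$ is $v$ differentiates a leading term in the direction $v$. Repeating this shows that each leading term has its Jacobian in $\mathfrak a_0$ at every point. By Lemma 1, $\mathfrak g=\mathfrak a_0\otimes\mathbb C$ contains an element of rank one.

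The same bracketing produces an $X\in\mathfrak a$ that vanishes to order exactly two. Then $Q=D^2X(0)$ is nonzero, $Q(v,\cdot)\in\mathfrak a_0$, and $Q[L_0]=0$. So $L_0$ is a nonzero proper invariant subspace, and by Lemma 2, $\mathfrak g$ is reducible on $\mathbb C^n$. Since $\mathfrak a_0$ is irreducible on $\mathbb R^n$, we have $\mathbb C^n=E\oplus\bar E$ with $E$ irreducible.

The rank one element $vu^T$ preserves both summands, so it vanishes on one of them, say $\bar E$. By (2) and the reality of $Q$, we have $Q(E,E)\neq0$, and $Q$ annihilates the projection of $L_0$ to $\mathrm{Sym}^2E$. Lemma 2 makes that projection zero. The same holds for $\bar E$ by conjugation. Hence $L_0\otimes\mathbb C$ lies in the mixed summand $E\otimes\bar E$ of $\mathrm{Sym}^2\mathbb C^n$.

We claim that it is the whole summand. Let $\mathfrak h$ be the ideal of elements of $\mathfrak g$ that vanish on $\bar E$. It contains $(gv)(u^Tg^{-1})$ for every $g$ in the connected group generated by $\exp\mathfrak g$. Let $F$ be a nonzero proper subspace of $E$. By irreducibility and analyticity, each of the conditions $gv\notin F$ and $u^Tg^{-1}F\ne0$ holds on a dense open set of $g$. Both hold for some $g$, so $\mathfrak h$ does not preserve $F$. Thus $\mathfrak h$ is irreducible on $E$, and $\mathfrak h\oplus\bar{\mathfrak h}$ is irreducible on $E\otimes\bar E$. This proves the claim.

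*Part (i): the structure is constant.* By (6), $L_x\otimes\mathbb C=E_x\otimes\bar E_x$, where $E_x=Dg_x(0)E$. We use the complex bilinear dot product. Since $I\in L_x$, the space $\bar E_x^\perp$ is isotropic. It has dimension $n/2$, so $\bar E_x^\perp=\bar E_x$.

Fix $x$. For $c\in\mathbb C^n$ and $y,y'\in\bar E_x$, define

$$\beta(c,y,y')=y'\cdot\partial_cY(x),$$

where $Y$ is a smooth section of $\bar E$ with $Y(x)=y$. By isotropy, $\beta$ does not depend on the section and is antisymmetric in $y,y'$.

The form $y'y'^T$ annihilates $L_x$, so it is the Hessian at $x$ of some $u\in U\otimes\mathbb C$. For sections $Z$ of $E$ and $Y$ of $\bar E$ we have $D^2u(Z,Y)\equiv0$. Differentiating at $x$ gives

$$D^3u(c,e,y)=-(y'\cdot e)\,\beta(c,y,y')\qquad(e\in E_x).\tag{7}$$

The left side is symmetric in its three arguments. For $y'\ne0$ we can choose $e$ with $y'\cdot e\ne0$. There are two cases.

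- If $c\in\bar E_x$, (7) makes $\beta$ symmetric in its first two arguments. It is antisymmetric in its last two, so it vanishes.
- If $c\in E_x$, exchanging $c$ and $e$ in (7) shows that $\beta(c,y,y')=0$ whenever $y'\cdot c=0$. The antisymmetric form $\beta(c,\cdot,\cdot)$ then has rank at most one, so it vanishes too.

Hence $\partial_cY\in\bar E_x^\perp=\bar E_x$ in every direction. So $E_x=E$ and $L_x=L_0$ near the origin.

For small $(x,\theta)$, the Jacobian $D\mu_\theta(x)$ now preserves $E\otimes\bar E$. The common zeros of these quadratic forms are $E^\perp\cup\bar E^\perp$, so the Jacobian either preserves or exchanges $E$ and $\bar E$. Continuity and analyticity give the same alternative for all $(x,\theta)$. Take $z$ to be the projection onto $E$. The noise is circular because $I\in E\otimes\bar E$. ■

Two of the conventions above can be relaxed. Starting from an exactly observed state only restricts $\tilde s_0$ to the ranges of the mean maps. This does not affect Theorems 2 and 3, where the ranges cover $\mathbb R^n$, or Theorem 4, where the maps are analytic.

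Also, under full actuation the last offset moves $\tilde s_t$ freely in (4) without changing $m_t$. It is then enough to require (a) for one reward whose gradients span $\mathbb R^n$, such as a single strictly concave quadratic shaping reward.

## 4 Examples

The map $\mu(z,a)=z^2+a$ with isotropic noise is unbiased. Its predicted mean is exact for every noise level and horizon, even along chaotic orbits.

The map $z^2+\bar z+a$ is also harmonic, so its first prediction is exact. At $a=0$, however, its second iterate has Laplacian $16z$. Harmonicity of each step is not enough.

Blocks cannot be dropped from Theorem 2. The system $(z_1,z_2)\mapsto(\bar z_2^{\,2},z_1)+a$ is unbiased and irreducible. If it were holomorphic or antiholomorphic for one linear complex structure, its second iterate $(\bar z_1^{\,2},\bar z_2^{\,2})$ at $a=0$ would be holomorphic. But the Jacobians of that iterate generate all real block diagonal matrices with two $2\times2$ blocks, and no complex structure commutes with all of these.

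Irreducibility cannot be dropped either. The cascade $(x,y,w)\mapsto(x,y,w+xy)+a$ is unbiased and nonlinear in three dimensions. Each variable acts on itself affinely, as in Theorem 3.

The complex Hénon map $(z,w)\mapsto(w,\,w^2-z+a)$ has four real state variables and two real actions. Its algebra $\mathfrak a$ contains the Hamiltonian fields of the complex multiples of $w\circ f^t$ for all integers $t$. These functions have unbounded degrees, and their span includes $z,w,z^2,w^2$. So $\mathfrak a$ is infinite dimensional and $\mathfrak a_0\supset\mathfrak{sl}_2(\mathbb C)$. This is an unbiased underactuated system covered by Theorem 4(i).

Finally, controllability alone cannot replace full actuation in Theorem 2. Consider five state variables and one action:

$$\mu(x_0,\dots,x_4;a)=(x_1-x_3x_4+a,\ x_2,\ x_3,\ x_4,\ x_0+x_2x_3).$$

Put $y_0=x_0+x_2x_3$, and $y_i=x_i$ otherwise. In these coordinates the map is a cyclic shift plus an input, so it is controllable. Every component of every composition is a linear combination of $1$, $y_i$ and $y_iy_{i+1}$, with indices modulo 5. Each of these is affine in every $x_j$ separately, so the MDP is unbiased.

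Its Jacobians are irreducible, since their span contains the cyclic shift and a matrix with one nonzero entry. Yet the dimension is odd and the map is not affine. Theorem 4(i) excludes it because $\mathfrak a$ consists only of the translations in $y$.

## 5 Discussion

The usual justifications for planning with expected states rest on linearity. This is true of classical certainty equivalence [9], and of the theorem of Wan et al. [10] that expectation models lose nothing when the value function is linear in the features. Wang, Cai and Hong [11] show that affine conditional means can be iterated exactly, and give the real map $z^2$ as a case where iteration fails. For nonlinear systems, Martin [7] and Leparoux et al. [6] bound the error of propagating a linearized mean and covariance. The term missing in (4) is the one carried by second order filters [1]. None of these works determines when that term vanishes.

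The closest mathematical work is Reich's study of when a composition of two planar harmonic maps is harmonic [8]. Fuglede [2] characterizes the maps that preserve all harmonic functions. That requirement is much stronger than ours, and the complex Hénon map does not meet it.

Theorem 1 is elementary, and the sufficiency of holomorphic dynamics is the classical mean value property. The contribution here is the necessity in Theorems 2–4, which holds in every dimension. We know of no earlier classification of this kind. For the policy class most often used with linearized models, Theorem 4(ii) says that no controllable nonlinear system escapes the $\varepsilon^2$ error for all quadratic rewards.

The results have limits. They concern value estimates, not the loss of the policy that a search returns. They assume nonsingular additive Gaussian noise, so they do not directly cover the bicycle simulator of [7]. Theorem 3 gives only a necessary condition. Underactuated systems outside both parts of Theorem 4 remain unclassified, and the last example shows that further unbiased systems occur among them.

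## Conclusion

The covariance in the essential dynamics transform improves the order of its value estimates exactly when its predicted means are already exact. For fully actuated irreducible systems this means affine or block holomorphic dynamics, and for controllable fully nonlinear systems it means holomorphic or antiholomorphic dynamics. In the nonlinear cases the noise must be circular in each block. Every other system in these classes has a quadratic reward and a plan for which an error of order $\varepsilon^2$ remains.
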